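# A Short Proof of Post-hoc Calibration by $g$-Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's scores can be used as probabilities only if it is calibrated. A common way to calibrate a trained network $f$ is to fit a further map $g$ between its logits and its activation. Rahimi et al. (2020) justified this by proving that, if $g$ minimizes the negative log-likelihood and the activation is a submersion, then the resulting network is calibrated. Their proof uses the calculus of variations. A shorter known argument substitutes the true class probabilities for the prediction, but it does not cover their theorem, since the activation need not be onto. We prove the full theorem from one comparison with a constant and one derivative in a single real variable. The proof has no auxiliary lemmas and holds for every data distribution.

## 1 Introduction

This paper concerns the conditions under which a neural network reports correct class probabilities. A network is *calibrated* if the probability of each class, conditional on the network's output, equals the score given to that class.

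A classical sufficient condition (Bishop 1994) is that the network minimize the negative log-likelihood (NLL) among all functions of its input. Rahimi et al. (2020) showed that much less is needed. The base network $f$ may be arbitrary, provided that a map $g$, inserted between $f$ and the activation $q$, minimizes the NLL. Their only condition on $q$ is that it be a submersion.

We give a short proof of that theorem. An optimal $g$ cannot be improved by overwriting some of its values with a constant, so almost every value of $g$ is optimal by itself. If we then move the prediction towards certainty in class $k$, the conditional loss changes at the rate

$$
1-\frac{\text{probability of class }k}{\text{score of class }k}.
$$

At an optimum this rate is zero, which is the theorem. The complete proof is the two paragraphs of Appendix A.

## 2 Preliminaries

Let $X$ be a random input with values in $\mathcal D_X$, and let $Y\in\{1,\dots,n\}$ be its label. A base network $f:\mathcal D_X\to\mathbb R^m$ produces the logits $Z=f(X)$. All maps are understood to be measurable, so that their losses are defined. "Almost every $z$" refers to the distribution of $Z$. We fix a version of $P(y\mid z)=P(Y=y\mid Z=z)$ that is a probability vector for every $z$. Some of its entries may be zero.

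An *activation* is a map $q:\mathbb R^m\to\Delta^{n-1}$ into the open simplex

$$
\Delta^{n-1}=\Big\{p\in\mathbb R^n : p_y>0 \text{ for all } y,\ \sum_y p_y=1\Big\}.
$$

It is a *submersion* if it is differentiable and, at every point $u$, its differential $dq_u$ maps onto the tangent space of the simplex. That space consists of the vectors whose entries sum to zero. We write $e_k$ for the $k$-th standard basis vector of $\mathbb R^n$.

**Loss.** The conditional loss of the output $u\in\mathbb R^m$, given $Z=z$, is

$$
\ell_z(u)=-\sum_{y=1}^n P(y\mid z)\log q_y(u)\ \ge 0 .
$$

By conditioning on $Z$, the NLL of a map $\hat g:\mathbb R^m\to\mathbb R^m$ is

$$
L(\hat g)=-E\log q_Y(\hat g(Z))=E\,\ell_Z(\hat g(Z))\in[0,\infty]. \tag{1}
$$

## 3 Calibration

The following is the main theorem of Rahimi et al. (2020).

**Theorem 1.** *Let $f:\mathcal D_X\to\mathbb R^m$ and $Z=f(X)$, and let $q:\mathbb R^m\to\Delta^{n-1}$ be a submersion. If $g$ minimizes $L$ among all maps $\mathbb R^m\to\mathbb R^m$, then, for every class $y$,*

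$$
P\big(Y=y\mid g(f(X))\big)=q_y\big(g(f(X))\big)\quad\text{almost surely.}
$$

The proof, in Appendix A, first shows that $g(z)$ minimizes $\ell_z$ for almost every $z$. It then differentiates $\ell_z$ in a direction that $dq$ sends towards a vertex of the simplex. Such a direction exists by the definition of a submersion. The result is the stronger identity

$$
q_y(g(Z))=P(y\mid Z)\quad\text{almost surely.} \tag{2}
$$

We assume no density for $Z$, no continuity of $g$ and no surjectivity of $q$.

**The role of the activation.** One would like to compare $g$ with a map whose prediction is exactly $P(\cdot\mid z)$. However, the existence of such a map is part of what has to be proved.

For example, take $m=1$, $n=2$, a constant $Z$, and $P(Y=1)=0.9$. The loss is strictly decreasing in the first score on $[\frac14,\frac34]$.

- The activation with $q_1(u)=\frac12+\frac14\tanh u$ is a submersion. It cannot output $0.9$, and the loss has no minimizer.
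- The activation with $q_1(u)=\frac12+\frac14\sin u$ is not a submersion. Here $g\equiv\pi/2$ is a minimizer, and it is not calibrated.

A proof of Theorem 1 must distinguish these two cases, so properties of the loss alone cannot suffice.

**Other losses.** Rahimi et al. remark that their theorem extends to proper losses. The same comparison with constants proves this for strictly proper ones. A loss $\lambda:\Delta^{n-1}\to[0,\infty)^n$ charges $\lambda_y(p)$ for predicting $p$ when the label is $y$. It is *strictly proper* if $r\cdot\lambda(r)<r\cdot\lambda(p)$ for all distinct $p,r\in\Delta^{n-1}$.

**Theorem 2.** *Let $\lambda$ be strictly proper, and let $q$ be an activation whose range is open in $\Delta^{n-1}$. If $g$ minimizes $E\,\lambda_Y(q(\hat g(Z)))$ among all maps $\hat g:\mathbb R^m\to\mathbb R^m$, then (2) and the conclusion of Theorem 1 hold.*

Smooth submersions have open range by the inverse function theorem, but here neither $q$ nor $\lambda$ need be continuous. The proof is in Appendix B and is not used for Theorem 1.

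## 4 Related Work

Fitting a map to the outputs of a fixed classifier is the basis of Platt scaling (Platt 1999) and temperature scaling (Guo et al. 2017). To prove Theorem 1, Rahimi et al. (2020) build on an idea of Bishop (1994). They transfer the loss to logit space by a change-of-variables lemma, write it as an integral against a density, and apply the Euler–Lagrange equations. They solve the resulting system with a proposition on the left null space of the Jacobian of $q$, and then determine a remaining multiplier by normalization. We keep their idea of using a first-order condition. Comparison with constants removes the density and the calculus of variations, and the choice of direction removes the linear system, the null-space proposition and the multiplier.

The shortest earlier argument that we know for a statement of this kind replaces the prediction by the true conditional probabilities and invokes strict propriety. For the NLL, strict propriety is Gibbs' inequality with its case of equality. This argument appears in Błasiok et al. (2023, Claim 2.1) for two classes. Berta et al. (2025) give the multi-class statement, building on Bröcker (2009). In those statements the post-processing may take any value in the closed simplex. In that setting the argument is about as short as ours, but the example in Section 3 shows why it does not prove Theorem 1.

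The natural repair is to move only part of the way towards the true probabilities. On top of Gibbs' inequality, this needs convexity of the loss, openness of submersions, and measurable choices of both a step length and a preimage under $q$. Our proof of Theorem 1 needs none of these. Its competitors use a single new value, and its direction is chosen only after $z$ has been fixed. Błasiok et al. (2023) and Nakkiran et al. (2025) also give quantitative results for perturbations of logits, with the activation tied to the loss by convex duality, as softmax is to the NLL.

The individual devices we use have classical precedents. Overwriting predictions with a constant is the swap comparison of Foster and Vohra (1998). Our first step is an elementary case of the interchange of minimization and integration (Rockafellar and Wets 1998, Theorem 14.60), which we prove directly. Differentiating a log-likelihood towards a vertex is familiar from mixture estimation (Lindsay 1983) and log-optimal portfolios (Cover and Thomas 2006). The final inequality of Appendix B is the order sensitivity of proper losses (Nau 1985; Fissler and Ziegel 2017). Our contribution is the short proof obtained by combining these devices.

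## 5 Conclusion

The calibration theorem for $g$-layers follows, for every submersion and every data distribution, from one comparison and one derivative. Like the original theorem, the result concerns an exact minimizer of the expected loss. It does not address how a map fitted to a finite calibration set generalizes.

## Appendix A: Proof of post-hoc calibration

**Proof of Theorem 1.** Fix $w\in\mathbb R^m$. Let $\hat g(z)=w$ on the measurable set where $\ell_z(w)<\ell_z(g(z))$, and let $\hat g(z)=g(z)$ elsewhere. By (1) and the optimality of $g$,

$$
E\,\ell_Z(g(Z))\ \le\ E\min\{\ell_Z(g(Z)),\,\ell_Z(w)\},
$$

and the right side is finite because $\ell_z(w)$ is bounded in $z$. Hence $\ell_Z(g(Z))\le\ell_Z(w)$ almost surely. Apply this to the countably many $w\in\mathbb Q^m$. Since each $\ell_z$ is continuous, $g(z)$ minimizes $\ell_z$ over $\mathbb R^m$ for almost every $z$.

Fix such a $z$ and a class $k$, and put $p=q(g(z))$. The entries of $e_k-p$ sum to zero and $q$ is a submersion, so $dq_{g(z)}(v)=e_k-p$ for some $v\in\mathbb R^m$. A derivative vanishes at a minimum, so

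$$
0=\frac{d}{dt}\,\ell_z(g(z)+tv)\Big|_{t=0}
=-\sum_{y=1}^n P(y\mid z)\,\frac{(e_k-p)_y}{p_y}
=1-\frac{P(k\mid z)}{p_k}.
$$

Thus $P(k\mid Z)=q_k(g(Z))$ almost surely. Taking the conditional expectation of both sides given $g(Z)=g(f(X))$ proves the theorem. ∎

## Appendix B: Strictly proper losses

**Proof of Theorem 2.** Now let $\ell_z(u)=\sum_y P(y\mid z)\,\lambda_y(q(u))$. Every subset of $\mathbb R^n$ is separable, so there is a countable set $W\subset\mathbb R^m$ such that $\lambda(q(W))$ is dense in $\lambda(q(\mathbb R^m))$. The comparison with a constant in Appendix A applies unchanged to each $w\in W$. Since $\ell_z(u)$ is a linear function of $\lambda(q(u))$, it follows that $g(z)$ minimizes $\ell_z$ for almost every $z$.

Fix such a $z$, put $p=q(g(z))$ and $\eta=P(\cdot\mid z)$, and suppose that $\eta\ne p$. The range of $q$ is open, so it contains $r=(1-t)p+t\eta$ for some $t\in(0,1)$. Let $d=\lambda(r)-\lambda(p)$. As $r\ne p$, strict propriety gives $r\cdot d<0<p\cdot d$. Therefore

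$$
t\,\eta\cdot d=r\cdot d-(1-t)\,p\cdot d<0 .
$$

Any $u$ with $q(u)=r$ then satisfies $\ell_z(u)<\ell_z(g(z))$, a contradiction. This proves (2), and conditioning on $g(Z)$ completes the proof. ∎
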